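# Representer Theorems of Polynomial Size for Multilinear Spectral Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The representer theorem of Signoretto, De Lathauwer and Suykens reduces learning from $N$ observations in a tensor product of $Q$ reproducing kernel Hilbert spaces to finding a core tensor with up to $N^Q$ entries. We remove the exponential dependence on $Q$. Every model can be replaced by a sum of $O(N\log(1/\varepsilon)\log(\kappa/\varepsilon))$ rank-1 tensors with the same fitted values, while no singular value of any mode unfolding grows by more than a factor $1+\varepsilon$. Here $\kappa$ is a condition number. We prove a matching lower bound, as well as a polynomial upper bound that is free of $\kappa$. Exact solutions can have exponential rank, but they can be chosen to be kernel expansions with $O(QN^2)$ parameters, or limits of such expansions. As an application, least squares with the sum of nuclear norms is solved in a number of operations polynomial in $N$, $Q$ and $\log(1/\varepsilon)$.

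## 1 Introduction

Kernel methods with a quadratic penalty need one coefficient per observation [18]. Multilinear spectral penalties, introduced by Signoretto, De Lathauwer and Suykens [19], act instead on the singular values of the $Q$ unfoldings of a tensor product function. The representer theorem of [19], which extends the two-way result of [1], places a solution in a space of dimension up to $N^Q$. This paper shows that a polynomial number of parameters suffices for the same class of penalties, with no assumption of convexity or continuity. Up to a factor $1+\varepsilon$ in the singular values, the model is an ordinary expansion with $N$ coefficients, whose kernel is a short sum of product kernels. We determine the worst-case number of rank-1 terms up to a constant over a wide range of parameters. We also show that the factor $1+\varepsilon$ cannot be dropped from any polynomial rank bound.

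Related work has characterized the penalties whose minimizers lie in a data-dependent subspace [4, 2] and has extended the tensor theorem to covariance estimation [20]. The core tensor remains unstructured in these results. For matrices, the form of the solution under spectral regularization is studied in [5]. Kronecker sums of weight matrices, which we use throughout, occur in reweighted least squares for matrices [16] and tensors [15]. In particular, Krämer [15, Corollary 3.1] uses them to describe the stationary points of a smoothed log-determinant penalty; this is the closest precedent for part (c) of our main theorem. Inverting a Kronecker sum by exponential sums is also an established technique [12, 8, 10]. Our main new step shows that, for an arbitrary tensor, one choice of weights controls all singular values of all mode unfoldings at once. To our knowledge, no rank bound polynomial in both $N$ and $Q$ was available, even for the sum of nuclear norms.

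Section 2 fixes notation and introduces weighted kernels. Section 3 states the learning problem. Section 4 contains the representer theorem and the lower bounds, Section 5 gives the algorithm, and Section 6 concludes. All proofs are in Appendix A.

## 2 Tensor Product Spaces and Weighted Kernels

### 2.1 Preliminaries

Write $[N]=\{1,\dots,N\}$. Logarithms are natural, and $\preceq$ is the positive semidefinite order. Let $Q\ge2$, and for $q\in[Q]$ let $\mathcal H_q$ be a real reproducing kernel Hilbert space (RKHS) on $\mathcal X_q$ with kernel $k^{(q)}$. The space $\mathcal H=\bigotimes_q\mathcal H_q$ has kernel $k(x,z)=\prod_qk^{(q)}(x^{(q)},z^{(q)})$. The partitions of variables allowed in [19] are covered by treating each block as one factor.

The *rank* of a tensor is the least number of elementary tensors whose sum it is. It is at least the rank of any matrix obtained by splitting the modes into two groups.

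Fix inputs $x_1,\dots,x_N$ and put
$$\phi_n^{(q)}=k^{(q)}(\cdot,x_n^{(q)}),\qquad \phi_n=\otimes_q\phi_n^{(q)},\qquad Sf=(\langle f,\phi_n\rangle)_n=(f(x_n))_n .$$
Let $\mathcal V_q=\operatorname{span}\{\phi_n^{(q)}:n\in[N]\}$, $\mathcal V=\bigotimes_q\mathcal V_q$ and $I_q=\dim\mathcal V_q$. We assume all $I_q\ge1$, since otherwise $S=0$. Set
$$\rho=I_1+\dots+I_Q,\qquad\text{so that}\qquad Q\le\rho\le QN .$$

### 2.2 Unfoldings and Gram Operators

The unfolding $M_q(f)$ is $f$ viewed as a Hilbert–Schmidt operator from $\bigotimes_{p\ne q}\mathcal H_p$ to $\mathcal H_q$. Its singular values are $\sigma_{q,1}(f)\ge\sigma_{q,2}(f)\ge\cdots$, padded with zeros. Schatten norms are written $\|\cdot\|_p$. The *Gram operator* $G_q(f)=M_q(f)M_q(f)^*$ has eigenvalues $\sigma_{q,r}(f)^2$ and trace $\|f\|^2$.

The mode product is defined by $M_q(f\times_qB)=BM_q(f)$. Hence
$$\langle f,f\times_qB\rangle=\operatorname{tr}\big(BG_q(f)\big).\tag{1}$$
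Every $f\in\mathcal V$ lies in $\bigotimes_q\operatorname{ran}G_q(f)$, because projecting mode $q$ onto $\operatorname{ran}G_q(f)$ leaves $f$ unchanged.

The orthogonal projection $\Pi$ onto $\mathcal V$ multiplies each unfolding on both sides by orthogonal projections. As in [19, Lemma 1], this gives
$$S\Pi f=Sf,\qquad \sigma_{q,r}(\Pi f)\le\sigma_{q,r}(f)\quad\text{for all }q,r.\tag{2}$$

### 2.3 Weighted Kernels

A *weight system* $W$ consists of nonzero subspaces $\mathcal U_q\subseteq\mathcal V_q$ and symmetric positive definite operators $W_q$ on $\mathcal U_q$. Let $P$ be the orthogonal projection onto $\mathcal U=\bigotimes_q\mathcal U_q$, and define the Kronecker sum
$$L_Wg=\sum_q g\times_qW_q,\qquad g\in\mathcal U.$$
Let $W_q$ have orthonormal eigenfunctions $u^{(q)}_i$ and eigenvalues $\omega^{(q)}_i$. The *weighted kernel* is
$$k_W(x,z)=\sum_{i_1,\dots,i_Q}\frac{\prod_q u^{(q)}_{i_q}(x^{(q)})\,u^{(q)}_{i_q}(z^{(q)})}{\omega^{(1)}_{i_1}+\dots+\omega^{(Q)}_{i_Q}} .\tag{3}$$
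Thus $k_W(\cdot,x_n)=L_W^{-1}P\phi_n$. We call $\sum_nc_nk_W(\cdot,x_n)$ a *weighted expansion*. It is determined by $c$ and the operators $W_q^{-1}$, extended by zero to $\mathcal V_q$. This amounts to $N+\sum_qI_q(I_q+1)/2$ numbers.

For an exponential sum $\eta(\xi)=\sum_{j=1}^Jb_je^{-t_j\xi}$ with $b_j,t_j>0$, define
$$k_{W,\eta}(x,z)=\sum_{j=1}^Jb_j\prod_{q=1}^Q\Big(\sum_ie^{-t_j\omega_i^{(q)}}u_i^{(q)}(x^{(q)})\,u_i^{(q)}(z^{(q)})\Big).\tag{4}$$
This is a sum of $J$ product kernels. Since $e^{-tL_W}=\bigotimes_qe^{-tW_q}$, we have $k_{W,\eta}(\cdot,x_n)=\eta(L_W)P\phi_n$. We call $\sum_nc_nk_{W,\eta}(\cdot,x_n)$ a *$J$-term expansion*. It belongs to $\mathcal V$ and has rank at most $NJ$.

## 3 Learning with Spectral Penalties

### 3.1 Penalty Functions

A penalty $\Omega:\mathcal H\to[0,\infty]$ is *monotone* if $\Omega(g)\le\Omega(f)$ whenever $\sigma_{q,r}(g)\le\sigma_{q,r}(f)$ for all $q,r$. This class contains the multilinear spectral penalties (MSPs) of [19],
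$$\Omega(f)=\sum_q\sum_r s(\sigma_{q,r}(f),r,q),\tag{5}$$
where each $s(\cdot,r,q)$ is nondecreasing and vanishes at $0$.

**Definition 1** (regular MSP). *An MSP is regular if:*

1. *on $(0,\infty)$, each $s(\cdot,r,q)$ is either identically $+\infty$, or finite and locally Lipschitz;*
2. *for some mode $q_0$, each finite $s(\cdot,r,q_0)$ has difference quotients bounded below by a positive constant on every compact subinterval of $(0,\infty)$.*

Examples are the *Schatten penalties* $\sum_qw_q\|M_q(f)\|_p^p$, where $p>0$ and the weights $w_q\ge0$ are not all zero. Constraints $\operatorname{rank}M_q(f)\le R_q$ may be added. These cover all the concrete MSPs of [19].

### 3.2 Problem Formulation

Let $\mathcal R:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be an arbitrary empirical risk and let $\lambda>0$. We study
$$\min_{f\in\mathcal H}\ \mathcal R(Sf)+\lambda\,\Omega(f).\tag{6}$$
A *solution* is a minimizer with finite objective value. The standard special case is least squares with the sum of nuclear norms:
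$$\min_{f\in\mathcal H}\ \mathcal P(f),\qquad \mathcal P(f)=\tfrac12\|y-Sf\|^2+\lambda\sum_q\|M_q(f)\|_1 .\tag{7}$$
With Kronecker delta kernels on finite sets, (7) is a tensor completion problem [11].

## 4 Structure of Solutions

### 4.1 Representations of Polynomial Size

We first recall the result to be improved.

**Theorem 1** ([19, Theorem 2]). *Let $\Omega$ be an MSP and let $\mathcal R$ be a sum of pointwise losses. If (6) has a solution, then it has one in $\mathcal V$.*

An element of $\mathcal V$ has $I_1\cdots I_Q$ free coefficients. To state our bounds, define for $f\neq0$
$$\kappa(f)=\frac{\|f\|}{\min\{\sigma_{q,r}(f):\ q\in[Q],\ r\le I_q,\ \sigma_{q,r}(f)>0\}}\in[1,\infty),$$
and put
$$\mathsf J(\kappa,\varepsilon)=55\,\log\frac1\varepsilon\cdot\min\Big\{\log\frac\kappa\varepsilon,\ \rho\log\frac\rho\varepsilon\Big\}.$$

**Theorem 2** (representer theorem of polynomial size).

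**(a)** *For every nonzero $f\in\mathcal H$ and every $\varepsilon\in(0,\frac12]$, there is a $J$-term expansion $g$ with $J\le\mathsf J(\kappa(f),\varepsilon)$ such that*
$$Sg=Sf,\qquad \sigma_{q,r}(g)\le(1+\varepsilon)\,\sigma_{q,r}(f)\quad\text{for all }q,r.\tag{8}$$
*In particular, $g$ has rank at most $N\,\mathsf J(\kappa(f),\varepsilon)$.*

**(b)** *If $\Omega$ is monotone and (6) has a solution, then it has a solution that is a limit of weighted expansions.*

**(c)** *If $\Omega$ is a regular MSP, then every solution of (6) is a weighted expansion. Its core tensor in the eigenbases of $W$ is*
$$\alpha_{i_1\cdots i_Q}=\frac{\sum_{n=1}^Nc_n\prod_qu^{(q)}_{i_q}(x_n^{(q)})}{\omega^{(1)}_{i_1}+\dots+\omega^{(Q)}_{i_Q}} .$$

*Proof.* See Appendix A.3. ∎

Part (b) contains Theorem 1. In part (a), the first bound on $J$ involves only $\kappa(f)$ and $\varepsilon$. The second gives rank $O(QN^2\log(1/\varepsilon)\log(QN/\varepsilon))$ for every $f$.

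Zero singular values stay zero in (8), so multilinear rank constraints are preserved. For any monotone penalty, even a discontinuous one, $g/(1+\varepsilon)$ has penalty at most $\Omega(f)$ and fitted values $Sf/(1+\varepsilon)$.

Two auxiliary results carry the proof. The first is a version of (a) in the semidefinite order.

**Proposition 1.** *Let $A_q$ be positive definite on $\mathcal U_q\subseteq\mathcal V_q$. Let $0\ne f\in\bigotimes_q\mathcal U_q$ and $\kappa\ge1$ satisfy*
$$G_q(f)\preceq A_q,\qquad \kappa^{-2}\|f\|^2I\preceq A_q\qquad(q\in[Q]).$$
*For every $\varepsilon\in(0,\frac12]$ there are a weight system $W$ on these subspaces and a $J$-term expansion $g=\sum_nc_nk_{W,\eta}(\cdot,x_n)$, with $J\le\mathsf J(\kappa,\varepsilon)$, such that*
$$Sg=Sf,\qquad G_q(g)\preceq(1+\varepsilon)^2A_q\ \ (q\in[Q]),\qquad \Big\|g-\sum_nc_nk_W(\cdot,x_n)\Big\|\le\varepsilon\|g\| .$$

*Proof.* See Appendix A.2. ∎

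The second is a known quadrature estimate (compare [7, 17]), which we prove in the form needed here.

**Lemma 1.** *Let $0<\delta\le1/16$, and let $\Xi\subset(0,\infty)$ be a union of $m$ closed intervals, each with ratio of endpoints at most $R$. There is an exponential sum $\eta$, with positive $b_j,t_j$ and at most $m\big(1+\log(1/\delta)\log(R/\delta^2)\big)$ terms, such that*
$$1-5\delta\le\xi\,\eta(\xi)\le1+\delta\qquad(\xi\in\Xi).$$

*Proof.* See Appendix A.1. ∎

If only the value of a Schatten penalty has to be controlled, both the order and the condition number disappear from the bound.

**Corollary 1.** *Let $\Omega$ be a Schatten penalty with exponent $p$, with or without rank constraints. For every $f\in\mathcal H$ and $\varepsilon\in(0,\frac12]$, there is a $J$-term expansion $g$ with*
$$Sg=Sf,\qquad\Omega(g)\le(1+\varepsilon)\Omega(f),\qquad J\le C_p\log(1/\varepsilon)\log(N/\varepsilon),$$
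*where $C_p$ depends only on $p$.*

*Proof.* See Appendix A.4. ∎

### 4.2 Evaluation at New Points

A $J$-term expansion can be evaluated at a new point from $QN$ values of the factor kernels, using $O(JQN^2)$ further operations. The exact solutions in Theorem 2 are close to short expansions of this kind, however ill-conditioned their weights are.

**Proposition 2.** *Let $\hat f$ be a weighted expansion or a limit of weighted expansions, and let $\varepsilon\in(0,\frac12]$. There is a $J$-term expansion $g$ with*
$$J\le55\rho\log(1/\varepsilon)\log(Q/\varepsilon),\qquad\|g-\hat f\|\le\varepsilon\|\hat f\|.$$
*Consequently $|g(x)-\hat f(x)|\le\varepsilon\|\hat f\|\,k(x,x)^{1/2}$ for every $x$.*

*Proof.* See Appendix A.5. ∎

### 4.3 Lower Bounds

Both constructions use linear factor kernels on Euclidean spaces, so any elementary tensor can serve as a $\phi_n$. The first shows that the rank bound in Theorem 2(a) has the right order in $N$, $\kappa$ and $\varepsilon$ simultaneously.

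**Theorem 3.** *Let $0<\varepsilon\le e^{-60}$, $\kappa\ge1/\varepsilon$ and $N\ge\log(1/\varepsilon)\log\kappa$. There are an order $Q$, inputs $x_1,\dots,x_N\in(\mathbb R^2)^Q$ and a tensor $f$ with $\kappa(f)\le\kappa$, such that every $g$ satisfying (8) has rank at least*
$$10^{-4}\,N\log(1/\varepsilon)\log\kappa .$$

*Proof.* See Appendix A.6. ∎

In this range Theorem 2(a) gives rank at most $110\,N\log(1/\varepsilon)\log\kappa$. Choosing $\log(1/\varepsilon)\log\kappa=N$ shows that rank of order $N^2$ can be necessary when $\kappa$ and $Q$ are unrestricted.

The second construction shows that no polynomial rank bound holds at $\varepsilon=0$.

**Theorem 4.** *Let $Q\ge4$, let $N\ge2$ be a power of two and let $\lambda>0$. There is a dataset of size $N$ with inputs in $(\mathbb R^N)^Q$ for which (7) has a unique solution, and this solution has rank at least $N^{\lfloor Q/2\rfloor}$.*

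*Proof.* See Appendix A.7. ∎

## 5 Algorithmic Aspects

### 5.1 Reformulation in the Weights

Splitting methods for (7), such as those in [11], work with the full tensor. We optimize over the weights instead, using the familiar variational form of the nuclear norm (see, e.g., [3]).

Assume $y\ne0$. Substitute $f=(\|y\|^2/\lambda)f'$, multiply each $\phi_n^{(1)}$ by $\|y\|/\lambda$, and divide the objective by $\|y\|^2$. This reduces (7) to the case $\|y\|=\lambda=1$.

For positive definite operators $D_q$ on $\mathcal V_q$, put $W_q=D_q^{-1}$ and
$$\Theta(f,D)=\tfrac12\|y-Sf\|^2+\tfrac12\langle f,L_Wf\rangle+\tfrac12\sum_q\operatorname{tr}D_q,\qquad\Psi(D)=\min_{f\in\mathcal V}\Theta(f,D).$$
The function $\Psi$ has only $d=\sum_qI_q(I_q+1)/2$ variables.

### 5.2 Cutting Plane Approach

Let $\theta=\varepsilon/(2\rho)$, $\delta=(\varepsilon\theta^2/(20\rho))^2$ and
$$\mathcal D=\{D:\ \theta I\preceq D_q\preceq I\text{ for all }q\}.$$
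Take $\eta$ from Lemma 1 with $\Xi=[Q,Q/\theta]$. Tuples of operators carry the Frobenius inner product.

**Algorithm 1.** Start with the ball of radius $\sqrt\rho$ centered at $(I/2,\dots,I/2)$. Repeat the following $1+\lceil2d(d+1)\log(16\rho^{3/2}/\varepsilon)\rceil$ times, with $D$ the center of the current ellipsoid.

1. If $D\notin\mathcal D$, use an eigenvector of a violating block to find $\gamma$ with $\langle\gamma,D'-D\rangle<0$ for all $D'\in\mathcal D$.
2. If $D\in\mathcal D$, form $\mathbf K=(k_{W,\eta}(x_n,x_{n'}))_{n,n'}$ and $c=(I+\mathbf K)^{-1}y$. Record $g_D=\sum_nc_nk_{W,\eta}(\cdot,x_n)$ and set $\gamma_q=\frac12\big(I-W_qG_q(g_D)W_q\big)$. Stop if $\gamma=0$.
3. Pass to the smallest ellipsoid containing the half of the current one on which $\langle\gamma,\cdot-D\rangle\le0$.

Return the recorded $g_D$ with the least objective value, with the scaling undone.

We count as one operation each real arithmetic step, comparison, square root, exponential and logarithm, and each eigendecomposition of a symmetric matrix of order at most $N$.

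**Theorem 5.** *Given $y$, $\lambda$, the $Q$ factor Gram matrices and $\varepsilon\in(0,\frac12]$, Algorithm 1 returns a $J$-term expansion $g$ with $J=O(\log^2(QN/\varepsilon))$ and*
$$\mathcal P(g)\le\min\mathcal P+\varepsilon\|y\|^2 .$$
*The number of operations is polynomial in $N$, $Q$ and $\log(1/\varepsilon)$.*

*Proof.* See Appendix A.8. ∎

## 6 Conclusion

The exponentially large core in the representer theorem for multilinear spectral penalties can be replaced by $N$ coefficients and one weight matrix per mode. The replacement is exact for regular penalties and holds in the limit for all monotone ones. Allowing a factor $1+\varepsilon$ in the singular values gives models of rank $O(N\log(1/\varepsilon)\log(\kappa/\varepsilon))$. The matching lower bound uses a growing order $Q$ and assumes $\kappa\ge1/\varepsilon$. The optimal rank for fixed $Q$, or for smaller $\kappa$, is not determined here.

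## A Proofs

### A.1 Proof of Lemma 1

Put $h=1/\log(1/\delta)\le1$, and let $t_j=e^{jh}$ and $b_j=ht_j$ for $j\in\mathbb Z$. The Schwartz function $\psi(v)=\exp(v-e^v)$ has Fourier transform $\hat\psi(\zeta)=\Gamma(1-i\zeta)$, and
$$|\Gamma(1-i\zeta)|^2=\frac{\pi\zeta}{\sinh\pi\zeta}\le\frac1{\cosh(\pi\zeta/2)}\le2e^{-\pi|\zeta|/2}.$$
Since $\xi b_je^{-t_j\xi}=h\psi(jh+\log\xi)$, Poisson summation gives, for every $\xi>0$,
$$\Big|\xi\sum_{j\in\mathbb Z}b_je^{-t_j\xi}-1\Big|\le2\sum_{l\ge1}|\hat\psi(2\pi l/h)|\le2\sqrt2\sum_{l\ge1}\delta^{4l}\le\delta .$$

We have $ze^{-z}\le\min\{z,1/z\}$ for $z>0$. Hence the terms $\xi b_je^{-t_j\xi}$ with $t_j\xi<\delta$ sum to at most $h\delta/(1-e^{-h})\le2\delta$, and so do those with $t_j\xi>1/\delta$.

Keep the indices $j$ for which $\delta\le t_j\xi\le1/\delta$ for some $\xi\in\Xi$. All terms are positive, so the resulting sum satisfies both inequalities. Each interval contributes at most $1+h^{-1}\log(R/\delta^2)$ indices. ∎

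### A.2 Proof of Proposition 1

**A family of weights.** Put $\delta=\varepsilon/8$. Among tuples of symmetric operators on the spaces $\mathcal U_q$, consider the compact convex set
$$\mathcal Z=\Big\{Z:\ Z_q\succeq0\text{ for all }q,\ \ \sum_q\operatorname{tr}Z_q=1\Big\}.\tag{9}$$
For $Z\in\mathcal Z$ define
$$W_q(Z)=A_q^{-1/2}Z_qA_q^{-1/2}+\delta B_q,\qquad L(Z)=L_{W(Z)} .$$
We use one of two choices: (i) $B_q=I/(Q\|f\|^2)$ for all $q$, or (ii) $B_q=A_q^{-1}/\rho$ for all $q$.

For $g\in\mathcal U$ let $H(g)=(A_q^{-1/2}G_q(g)A_q^{-1/2})_q$. By (1),
$$\langle g,L(Z)g\rangle=\langle Z,H(g)\rangle+\delta\sum_q\operatorname{tr}(B_qG_q(g)).$$
Every block of $H(f)$ is at most $I$, and both choices give $\sum_q\operatorname{tr}(B_qG_q(f))\le1$. Therefore
$$\langle Z,H(g)\rangle\le\langle g,L(Z)g\rangle,\qquad\langle f,L(Z)f\rangle\le1+\delta.\tag{10}$$

**One exponential sum for all $Z$.** With choice (i), the spectrum of $L(Z)$ lies in $\|f\|^{-2}[\delta,2\kappa^2]$. Indeed, the operator norm of $A_q^{-1/2}Z_qA_q^{-1/2}$ is at most $\kappa^2\|f\|^{-2}\operatorname{tr}Z_q$.

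With choice (ii), let $L_0$ be the Kronecker sum of the $A_q^{-1}$. Then $(\delta/\rho)L_0\preceq L(Z)\preceq2L_0$. Each eigenvalue of $L_0$ is a sum of $Q$ positive terms, so it lies in $[\nu,Q\nu]$, where $\nu$ is the largest term. Here $\nu$ is an eigenvalue of some $A_q^{-1}$, and so takes at most $\rho$ values. By the min–max principle, the spectrum of $L(Z)$ lies in the union of the intervals $[\delta\nu/\rho,2Q\nu]$. Each has ratio at most $2\rho^2/\delta$.

In both cases the intervals do not depend on $Z$. Lemma 1 gives a single $\eta$ whose number of terms is at most, respectively,
$$1+\log\frac1\delta\log\frac{2\kappa^2}{\delta^3}\qquad\text{or}\qquad\rho\Big(1+\log\frac1\delta\log\frac{2\rho^2}{\delta^3}\Big).$$
Since $2\le\varepsilon^{-1}$ and $\delta^{-1}\le\varepsilon^{-4}$, the better choice has $J\le\mathsf J(\kappa,\varepsilon)$. The operator $K(Z)=\eta(L(Z))$ is continuous in $Z$ and satisfies
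$$(1-5\delta)L(Z)^{-1}\preceq K(Z)\preceq(1+\delta)L(Z)^{-1}.\tag{11}$$

**Interpolation.** Let $g(Z)$ minimize $\langle g,K(Z)^{-1}g\rangle$ over the fixed affine space $\{g\in\mathcal U:Sg=Sf\}$. The form is positive definite, so $g(Z)$ is unique and continuous in $Z$.

By optimality, $K(Z)^{-1}g(Z)$ is orthogonal to $\mathcal U\cap\ker S$. It therefore equals $\sum_nc_nP\phi_n$ for some $c$, so $g(Z)$ is a $J$-term expansion. Writing $g=g(Z)$, we obtain from (10), (11) and minimality that
$$\langle Z,H(g)\rangle\le(1+\delta)\langle g,K(Z)^{-1}g\rangle\le(1+\delta)\langle f,K(Z)^{-1}f\rangle\le\frac{(1+\delta)^2}{1-5\delta}\le(1+\varepsilon)^2.\tag{12}$$
The last step uses $(1+\delta)^2\le1+\varepsilon$ and $(1-5\delta)^{-1}\le1+\varepsilon$.

**Choice of $Z$.** We use the fixed point argument for variational inequalities [14]. The map sending $Z$ to the point of $\mathcal Z$ nearest to $Z+H(g(Z))$ is continuous. By Brouwer's theorem it has a fixed point $Z^*$. Put $g=g(Z^*)$. The characterization of nearest points in a convex set, together with (12), gives
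$$\langle Z,H(g)\rangle\le\langle Z^*,H(g)\rangle\le(1+\varepsilon)^2\qquad\text{for all }Z\in\mathcal Z .$$
Let $Z$ be a rank-1 orthogonal projection in block $q$ and zero elsewhere. It follows that block $q$ of $H(g)$ is at most $(1+\varepsilon)^2I$. Equivalently, $G_q(g)\preceq(1+\varepsilon)^2A_q$.

Finally, with $W=W(Z^*)$ we have $\sum_nc_nk_W(\cdot,x_n)=(L_W\eta(L_W))^{-1}g$. The symmetric operator on the right has spectrum in $[(1+\delta)^{-1},(1-5\delta)^{-1}]\subseteq[1-\varepsilon,1+\varepsilon]$. This proves the last assertion. ∎

### A.3 Proof of Theorem 2

**(a)** Put $f_0=\Pi f$. If $f_0=0$, take $c=0$. Otherwise let $\mathcal U_q=\operatorname{ran}G_q(f_0)$. Form $A_q$ from a spectral decomposition of $G_q(f_0)$ on $\mathcal U_q$, replacing each eigenvalue $\sigma_{q,r}(f_0)^2$ by $\sigma_{q,r}(f)^2$.

By (2), Proposition 1 applies to $f_0$ with $\kappa=\kappa(f)$. Monotonicity of eigenvalues gives (8) for $r\le\dim\mathcal U_q$. For larger $r$ we have $\sigma_{q,r}(g)=0$, because $g\in\mathcal U$.

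**(b)** Let $f$ be a solution. If $\Pi f=0$, then $0$ is a solution by (2). Otherwise carry out the construction in (a) along a sequence $\varepsilon\to0$.

The resulting tensors lie in the finite dimensional space $\mathcal V$ and have norm at most $(1+\varepsilon)\|f\|$. A subsequence therefore converges to some $\hat f$. Singular values are continuous, so $S\hat f=Sf$ and $\sigma_{q,r}(\hat f)\le\sigma_{q,r}(f)$ for all $q,r$. Hence $\hat f$ is a solution. By the last assertion of Proposition 1, the corresponding weighted expansions also converge to $\hat f$.

**(c)** Let $f$ be a solution. If $\Pi f\ne f$, then $\|\Pi f\|<\|f\|$, so $\sigma_{q_0,r}(\Pi f)<\sigma_{q_0,r}(f)$ for some $r$. Since $\Omega(f)<\infty$, the function $s(\cdot,r,q_0)$ is finite, and hence strictly increasing. Then (2) gives $\Omega(\Pi f)<\Omega(f)$ with the same fitted values, a contradiction. Thus $f\in\mathcal V$.

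We may assume $f\ne0$. Let $\mathcal U_q=\operatorname{ran}G_q(f)$. For $v\in\mathcal U\cap\ker S$ put
$$\Delta_q(v)=M_q(v)M_q(f)^*+M_q(f)M_q(v)^* .$$
The tuples $\Delta(v)$ form a linear space $\mathcal T$. We claim that it is disjoint from the set $\mathcal Z$ in (9).

Suppose $\Delta(v)\in\mathcal Z$. The trace of $\Delta_q(v)$ is $2\langle f,v\rangle$ for every $q$, so it equals $1/Q$. For $t>0$,
$$G_q(f-tv)=G_q(f)-t\Delta_q(v)+t^2G_q(v).$$
No eigenvalue increases by more than $t^2\|v\|^2$. The trace decreases by $t/Q-t^2\|v\|^2$. So for small $t$, some eigenvalue in mode $q_0$ decreases by at least $t/(2QN)$.

The singular values with $r>\dim\mathcal U_q$ remain zero. For small $t$, the others remain in a fixed compact subinterval of $(0,\infty)$. Definition 1 now gives constants $C_1,C_2>0$ with
$$\Omega(f-tv)-\Omega(f)\le-C_1t+C_2t^2<0$$
for small $t$. Since $Sv=0$, this contradicts optimality and proves the claim.

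Separate the subspace $\mathcal T$ strictly from the compact convex set $\mathcal Z$. We obtain a symmetric tuple $W$ that is orthogonal to $\mathcal T$ and has $\langle W,Z\rangle>0$ on $\mathcal Z$. The second property says that each $W_q$ is positive definite. The first says that
$$0=\langle W,\Delta(v)\rangle=2\langle L_Wf,v\rangle\qquad(v\in\mathcal U\cap\ker S).$$
Therefore $L_Wf=\sum_nc_nP\phi_n$ for some $c$, and $f$ is a weighted expansion. The formula for its core follows from (3). ∎

### A.4 Proof of Corollary 1

By (2) we may assume $0\ne f\in\mathcal V$. Put $\tau=N^{-1/2}(\varepsilon/(4N))^{1/p}$. On $\mathcal U_q=\operatorname{ran}G_q(f)$, form $A_q$ by replacing each eigenvalue of $G_q(f)$ by its maximum with $\tau^2\|f\|^2$.

Since $\dim\mathcal U_q\le N$ and $\|f\|\le\sqrt N\sigma_{q,1}(f)$,
$$\operatorname{tr}A_q^{p/2}\le\|M_q(f)\|_p^p+N\tau^p\|f\|^p\le(1+\varepsilon/4)\|M_q(f)\|_p^p .$$
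Apply Proposition 1 with $\kappa=1/\tau$ and accuracy $\varepsilon'=\min\{\frac12,(1+\varepsilon/4)^{1/p}-1\}$. No mode rank increases, and the penalty grows by a factor at most $(1+\varepsilon/4)^2\le1+\varepsilon$. The ratio $\varepsilon'/\varepsilon$ has a positive lower bound depending only on $p$, which gives the bound on $J$. ∎

### A.5 Proof of Proposition 2

Assume $\hat f\ne0$. Choose a weighted expansion $f'=\sum_nc_nk_W(\cdot,x_n)$ with $\|f'-\hat f\|\le\varepsilon\|\hat f\|/4$.

The spectrum of $L_W$ is covered by the at most $\rho$ intervals $[\omega_i^{(q)},Q\omega_i^{(q)}]$. Apply Lemma 1 with $\delta=\varepsilon/8$ and set $g=\sum_nc_nk_{W,\eta}(\cdot,x_n)$. The number of terms is as stated. Since $g=L_W\eta(L_W)f'$,
$$\|g-\hat f\|\le5\delta\|f'\|+\tfrac\varepsilon4\|\hat f\|\le\big(\tfrac58\cdot\tfrac98+\tfrac14\big)\varepsilon\|\hat f\|\le\varepsilon\|\hat f\| .$$
The pointwise bound follows from the reproducing property. ∎

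### A.6 Proof of Theorem 3

Cauchy matrices are known to have numerical rank governed by a product of two logarithms; see [6]. We force $g$ to contain approximate copies of one such matrix, spending four observations per copy.

**The tensor.** Put
$$h=\frac{2\pi^2}{\log(1/\varepsilon)},\qquad m=\Big\lfloor\frac{\log\kappa}{2h}\Big\rfloor,\qquad\ell=\lfloor\log_2(N/8)\rfloor,\qquad n=2^\ell-1 .$$
The hypotheses give
$$\pi/h\ge9,\qquad m\ge\tfrac1{80}\log(1/\varepsilon)\log\kappa,\qquad n\ge N/32,\qquad3m+1+4n\le N .$$
It therefore suffices to force rank greater than $mn/2$ with $3m+1+4n$ observations. The remaining observations can be repeats.

For $a,b\in[m]$ set
$$p_a=\tfrac14h\sqrt\varepsilon\,e^{-ha/2},\qquad\omega_a=p_a^{-2},\qquad u_a=p_a^{-1/2},\qquad X_{ab}=\frac{u_au_b}{\omega_a+\omega_b}.$$

Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. Put $E_0=e_0^{\otimes m}$, and obtain $E_a$ from $E_0$ by changing factor $a$ to $e_1$. For $i\in\{0,1\}^\ell$ put $F_i=e_{i_1}\otimes\dots\otimes e_{i_\ell}$ and $v_{a,i}=E_a\otimes F_i$. With $Q=2(m+\ell)$ modes, divided into a left and a right half, define
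$$f=v_{0,0}\otimes v_{0,0}+\sum_{a\in[m]}p_a\,v_{a,0}\otimes v_{a,0}+\frac1{\sqrt n}\sum_{i\ne0}\sum_{a,b\in[m]}X_{ab}\,v_{a,i}\otimes v_{b,i}.$$
We have $\sum_ap_a\le\sqrt\varepsilon/2$ and $X_{ab}\le\sqrt{p_ap_b}/2$. Hence $\|f\|^2\le1+\varepsilon$.

Each basis tensor occurring in $f$ has an even number of factors $e_1$, so every $G_q(f)$ is diagonal. Its $(0,0)$ entry lies in $[1,1+\varepsilon]$. At position $a\in[m]$ of either half, its $(1,1)$ entry is $p_a^2+\sum_bX_{ab}^2$. At the other positions, that entry is $2^{\ell-1}\|X\|_2^2/n\ge p_1^2/8$. Thus
$$\kappa(f)\le\frac6{p_m}=\frac{24}h\,\varepsilon^{-1/2}e^{hm/2}\le\kappa^{1/4}\kappa^{1/2}\kappa^{1/4}=\kappa,$$
where we used $24/h\le\varepsilon^{-1/4}$.

**The observations.** First observe the $3m+1$ entries corresponding to
$$v_{0,0}\otimes v_{0,0},\quad v_{a,0}\otimes v_{0,0},\quad v_{0,0}\otimes v_{a,0},\quad v_{a,0}\otimes v_{a,0}\qquad(a\in[m]).\tag{13}$$
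For $\tau>0$ let $z_\tau=\bigotimes_a(e_0+\tau u_ae_1)$. For each $i\ne0$, also observe the four elementary tensors $(z\otimes F_i)\otimes(z'\otimes F_i)$ with $z,z'\in\{E_0,z_\tau\}$. Note that
$$(z_\tau-E_0)/\tau\to w:=\sum_{a\in[m]}u_aE_a\qquad(\tau\to0).$$

Suppose that for every $\tau>0$ some $g_\tau$ of rank at most $mn/2$ satisfies (8). These tensors are bounded, so they have a limit point $g$ as $\tau\to0$. It satisfies the singular value bounds in (8) and agrees with $f$ on (13). Its left–right unfolding has rank at most $mn/2$. By bilinearity,
$$\langle g-f,(w\otimes F_i)\otimes(w\otimes F_i)\rangle=0\qquad(i\ne0).\tag{14}$$
We show that no such $g$ exists.

**An upper bound on the deviation.** Let $Y$ be the $mn\times mn$ matrix with entries $\langle g,v_{a,i}\otimes v_{b,j}\rangle$, for $a,b\in[m]$ and $i,j\ne0$. Its rank is at most $mn/2$. The corresponding matrix for $f$ is $Y^0=n^{-1/2}X\otimes I_n$. Define
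$$\mathcal E(Y)=\sum_{a,i,b,j}(\omega_a+\omega_b)\,Y_{(a,i),(b,j)}^2 .$$

Let $q$ be position $a$ of the left half. By (13), $M_q(g)$ contains the columns $(1,0)^\top$ and $(0,p_a)^\top$. So $G_q(g)=\operatorname{diag}(1,p_a^2)+B$, where $B\succeq0$ and $B_{11}\ge\sum_{i,b,j}Y_{(a,i),(b,j)}^2$. Since $\det G_q(g)\ge p_a^2+B_{11}$, we get
$$p_a^2+\sum_{i,b,j}Y_{(a,i),(b,j)}^2\le(1+\varepsilon)^4\det G_q(f)\le(1+6\varepsilon)\Big(p_a^2+\sum_bX_{ab}^2\Big).$$
The same holds in the right half, with the columns of $Y$ in place of its rows. Multiply by $\omega_a$ and add all $2m$ inequalities:
$$\mathcal E(Y)-\mathcal E(Y^0)\le6\varepsilon\big(2m+\mathcal E(Y^0)\big).$$
Since $(\omega_a+\omega_b)X_{ab}=u_au_b$, equation (14) makes $Y-Y^0$ orthogonal to $Y^0$ for the form $\mathcal E$. The left side therefore equals $\mathcal E(Y-Y^0)$.

Put $\chi(t)=1/(2\cosh(t/2))$ and $T_{ab}=u_au_bX_{ab}=\chi(h(a-b))$. Since $\int\chi=\pi$, we have $\mathcal E(Y^0)=\sum_{a,b}T_{ab}\le m(\frac12+\pi/h)$. Hence
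$$\mathcal E(Y-Y^0)\le\varepsilon m\,(15+6\pi/h).\tag{15}$$

**A lower bound on the deviation.** The Fourier transform of $\chi$ is $\pi/\cosh(\pi\zeta)$. By Poisson summation, the symbol of the Toeplitz matrix $T$ satisfies, for $|\vartheta|\le\pi$,
$$\sum_{l\in\mathbb Z}\chi(hl)\cos(l\vartheta)=\frac\pi h\sum_{l\in\mathbb Z}\frac1{\cosh(\pi(\vartheta+2\pi l)/h)}\ge\frac\pi he^{-\pi^2/h}=\frac\pi h\sqrt\varepsilon .$$
So all eigenvalues of $T$ are at least $(\pi/h)\sqrt\varepsilon$.

Let $U=\operatorname{diag}(u_a)\otimes I_n$. The inequality $\omega_a+\omega_b\ge2u_a^2u_b^2$ and the Eckart–Young theorem give
$$\mathcal E(Y-Y^0)\ge2\big\|UYU-n^{-1/2}T\otimes I_n\big\|_2^2\ge2\cdot\frac{mn}2\cdot\frac{(\pi/h)^2\varepsilon}n=\varepsilon m(\pi/h)^2 .$$
Together with (15), this yields $(\pi/h)^2\le15+6\pi/h$, which is false for $\pi/h\ge9$. ∎

### A.7 Proof of Theorem 4

**The data.** Write $N=2^\ell$ and index both coordinates and observations by the group $\mathbb G=(\mathbb Z/2)^\ell$. Let $\Sigma=\{i\in\mathbb G^Q:\sum_qi_q=0\}$.

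Choose probability vectors $p_q$ on $\mathbb G$ with $|Np_q(a)-1|<1/Q$, and put $\omega_q=p_q^{-1/2}$. We require the $N^Q$ sums $\omega(i)=\sum_q\omega_q(i_q)$ to be distinct. To achieve this, choose the $p_q$ successively, each with distinct entries. Take each so close to uniform that the spread of $\omega_q$ is smaller than every gap between sums over the earlier modes.

Under the uniform distribution on $\Sigma$, the coordinates are uniform and pairwise independent. So
$$N^{1-Q}\Big(1+\sum_q\big(Np_q(i_q)-1\big)\Big)$$
is a strictly positive distribution on $\Sigma$ with marginals $p_q$.

We now use entropic scaling, as in [9]. Among distributions $\mu$ on $\Sigma$ with these marginals, minimize $\sum_i\mu(i)\log(\mu(i)\omega(i)^2)$. The minimizer is strictly positive, because a positive feasible point exists and $t\log t$ has slope $-\infty$ at $0$. Lagrange multipliers then give positive functions $w_q$ on $\mathbb G$ with
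$$\sqrt{\mu(i)}=\frac{\prod_qw_q(i_q)}{\omega(i)}\qquad(i\in\Sigma).$$

Let $f=\sqrt\mu$ on $\Sigma$ and $f=0$ elsewhere. Distinct elements of $\Sigma$ differ in at least two coordinates, so $G_q(f)=\operatorname{diag}(p_q)$. For $n\in\mathbb G$ put
$$\phi_n^{(q)}(a)=(-1)^{n\cdot a}w_q(a),\qquad y_n=\langle f,\phi_n\rangle+\lambda/N .$$
With $W_q=\operatorname{diag}(\omega_q)$, orthogonality of characters gives $L_Wf=N^{-1}\sum_n\phi_n$. In particular $Sf\ne0$, since $\langle f,L_Wf\rangle>0$.

**Rank.** Unfold $f$ with the first $\lfloor Q/2\rfloor$ modes as rows. Group rows and columns by the sum of their indices in $\mathbb G$. The matrix becomes block diagonal.

Up to positive diagonal scalings, each block is a Cauchy matrix $(1/(\xi_a+\zeta_b))$ with distinct positive $\xi_a$ and distinct positive $\zeta_b$. By Cauchy's determinant formula, it has full row rank. The unfolding therefore has full row rank $N^{\lfloor Q/2\rfloor}$.

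**Optimality and uniqueness.** The matrix $O_q=W_qM_q(f)$ has orthonormal rows. Thus $\|M_q(g)\|_1\ge\langle O_q,M_q(g)\rangle$ for all $g$, with equality at $f$. Since $S^*(y-Sf)=\lambda L_Wf$,
$$\mathcal P(g)-\mathcal P(f)=\tfrac12\|S(g-f)\|^2+\lambda\sum_q\big(\|M_q(g)\|_1-\langle O_q,M_q(g)\rangle\big)\ge0 .$$
So $f$ is a solution.

If $g$ is also a solution, every term on the right vanishes. Each pair $(u,v)$ of singular vectors of $M_q(g)$ with positive singular value then satisfies $u^\top O_qv=1$, so $v=O_q^\top u$. Hence, for each $q$, we have $g=f\times_qB_q$ for some matrix $B_q$.

Modes 1 and 2 are both row modes of the unfolding above, which has full row rank. Therefore $B_1\otimes I=I\otimes B_2$, and $B_1$ is a multiple of the identity. Finally, $Sg=Sf\ne0$ gives $g=f$. ∎

### A.8 Proof of Theorem 5

We work with $\|y\|=\lambda=1$. By (2) and coercivity, there is a solution $f^*\in\mathcal V$. Its value satisfies $\mathcal P^*\le\mathcal P(0)=\frac12$.

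**The reformulation.** The inequality $2\|M\|_1\le\operatorname{tr}(D^{-1}MM^*)+\operatorname{tr}D$ gives $\mathcal P(f)\le\Theta(f,D)$. The tuple $D_q=G_q(f^*)^{1/2}+\theta I$ lies in $\mathcal D$ and satisfies $\Theta(f^*,D)\le\mathcal P^*+\rho\theta/2$. Hence
$$\min_{\mathcal D}\Psi\le\mathcal P^*+\varepsilon/4.\tag{16}$$

The map $(M,D)\mapsto\operatorname{tr}(M^*D^{-1}M)$ is jointly convex, so $\Psi$ is convex. Let $f_D$ be the unique minimizer of $\Theta(\cdot,D)$. It depends smoothly on $D$, and
$$\nabla_q\Psi(D)=\tfrac12\big(I-W_qG_q(f_D)W_q\big).$$
The set $\mathcal D$ has diameter at most $\sqrt\rho$ and contains a ball of radius $\frac14$. On it, $0\le\Psi\le\rho$.

**Accuracy of step 2.** For $D\in\mathcal D$, the spectrum of $L_W$ lies in $[Q,Q/\theta]$. Put $F(f)=\frac12\|y-Sf\|^2+\frac12\langle f,L_Wf\rangle$. The tensor $g_D$ minimizes the same expression with $\eta(L_W)^{-1}$ in place of $L_W$. By Lemma 1 and $F(f_D)\le\frac12$,
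$$F(g_D)\le\frac{1+\delta}{1-5\delta}F(f_D)\le F(f_D)+4\delta .$$
It follows that
$$\mathcal P(g_D)\le\Psi(D)+4\delta.\tag{17}$$

Since $L_W\succeq I$, we also have $\|f_D\|\le1$ and $\|g_D-f_D\|\le3\sqrt\delta\le1$. Therefore $\|G_q(g_D)-G_q(f_D)\|_2\le9\sqrt\delta$, and so $\|\gamma-\nabla\Psi(D)\|\le5\theta^{-2}\sqrt{Q\delta}$. By convexity and the choice of $\delta$,
$$\Psi(D')\ge\Psi(D)+\langle\gamma,D'-D\rangle-\varepsilon/4\qquad(D'\in\mathcal D).\tag{18}$$

**Convergence.** Let $D^*$ minimize $\Psi$ on $\mathcal D$, and put $\mathcal D'=D^*+\frac\varepsilon{4\rho}(\mathcal D-D^*)\subseteq\mathcal D$. This set contains a ball of radius $\varepsilon/(16\rho)$. On it, $\Psi\le\Psi(D^*)+\varepsilon/4$.

In dimension $d$, the smallest ellipsoid containing a half-ellipsoid is computable in $O(d^2)$ operations, and its volume is at most $e^{-1/(2d+2)}$ times that of the original ellipsoid [13, Chapter 3]. If the algorithm runs to the end, the last ellipsoid is therefore too small to contain $\mathcal D'$.

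Step 1 never removes a point of $\mathcal D$. So some execution of step 2 has $\langle\gamma,D'-D\rangle\ge0$ for some $D'\in\mathcal D'$. This also holds if the algorithm stops with $\gamma=0$. For that $D$, (16)–(18) give
$$\mathcal P(g_D)\le\mathcal P^*+\tfrac34\varepsilon+4\delta\le\mathcal P^*+\varepsilon .$$

**Cost.** Lemma 1 gives $J=O(\log^2(\rho/\varepsilon))$. Factor the Gram matrices as $\mathbf F_q\mathbf F_q^\top$ with $\mathbf F_q\in\mathbb R^{N\times I_q}$. The rows of $\mathbf F_q$ are coordinates of the $\phi_n^{(q)}$ in an orthonormal basis, and
$$\mathbf K_{nn'}=\sum_jb_j\prod_q\big(\mathbf F_qe^{-t_jW_q}\mathbf F_q^\top\big)_{nn'} .$$
Store $g_D$ in the form $\sum_{\nu\le NJ}\bigotimes_qa_\nu^{(q)}$. Then
$$G_q(g_D)=\sum_{\nu,\nu'}\Big(\prod_{p\ne q}\langle a_\nu^{(p)},a_{\nu'}^{(p)}\rangle\Big)\,a_\nu^{(q)}a_{\nu'}^{(q)\top}.$$
These formulas yield $c$, $\gamma$ and $\mathcal P(g_D)$ in polynomially many operations. Since $d\le QN^2$, the number of iterations is polynomial as well. ∎

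## References

[1] J. Abernethy, F. Bach, T. Evgeniou, J.-P. Vert. A new approach to collaborative filtering: operator estimation with spectral regularization. *JMLR* 10, 2009.

[2] A. Argyriou, F. Dinuzzo. A unifying view of representer theorems. *ICML*, 2014.

[3] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning* 73, 2008.

[4] A. Argyriou, C. A. Micchelli, M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *JMLR* 10, 2009.

[5] A. Argyriou, C. A. Micchelli, M. Pontil. On spectral learning. *JMLR* 11, 2010.

[6] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[7] G. Beylkin, L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28, 2010.

[8] D. Braess, W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.* 25, 2005.

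[9] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

[10] W. Dahmen, R. DeVore, L. Grasedyck, E. Süli. Tensor-sparsity of solutions to high-dimensional elliptic partial differential equations. *Found. Comput. Math.* 16, 2016.

[11] S. Gandy, B. Recht, I. Yamada. Tensor completion and low-n-rank tensor recovery via convex optimization. *Inverse Problems* 27, 2011.

[12] L. Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. *Computing* 72, 2004.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.* 115, 1966.

[15] S. Krämer. Asymptotic log-det sum-of-ranks minimization via tensor (alternating) iteratively reweighted least squares. arXiv:2106.15201, 2021.

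[16] C. Kümmerle, J. Sigl. Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. *JMLR* 19, 2018.

[17] S. Sachdeva, N. Vishnoi. Approximation theory and the design of fast algorithms. arXiv:1309.4882, 2013.

[18] B. Schölkopf, R. Herbrich, A. J. Smola. A generalized representer theorem. *COLT*, 2001.

[19] M. Signoretto, L. De Lathauwer, J. A. K. Suykens. Learning tensors in reproducing kernel Hilbert spaces with multilinear spectral penalties. arXiv:1310.4977, 2013.

[20] J. Wang, R. K. W. Wong, X. Zhang. Low-rank covariance function estimation for multidimensional functional data. arXiv:2008.12919, 2020.
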